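# Penalty-Based Graph Segmentation Without Uninformative Local Minimizers: Sparse Assortative Block Models Down to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase-field methods segment a graph by descending a nonconvex energy. Their convergence theory typically delivers a stationary point and leaves its accuracy open. We study the simplex-constrained penalty model of Faccio, Porcelli, Rinaldi and Stoll, modified to have the unnormalized Laplacian, a rank-one balance term, and a penalty weight that is affine in the node degree.

Consider a stochastic block model with fixed parameters, common expected degree $d>1$, and an assortative eigenvalue above the Kesten–Stigum threshold. For an explicit range of weights, the following hold with high probability. For any fixed number of classes, every stationary point of the unlabeled energy except the barycenter achieves weak recovery. Every local minimizer still does so after an adversary edits a small constant fraction of the edges and labels a small constant fraction of the nodes. For two classes, when the model's second eigenvalue is simple, the unlabeled energy has exactly three stationary points: the barycenter and two global minimizers.

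On the unedited, unlabeled graph, the Frank–Wolfe method, initialized by $O(\log n)$ power iterations, achieves weak recovery in $O(\log n)$ steps. In the two-class case above, it then approaches the global minimum at rate $O(1/k)$.

## 1. Motivation

Let $G$ be an undirected graph on $n$ nodes, with adjacency matrix $W$, degrees $d_i$, degree matrix $D$ and Laplacian $L=D-W$. Phase-field methods [5, 13] divide its nodes into $K$ classes by decreasing a Ginzburg–Landau energy. This energy adds a Dirichlet term to a potential that favors pure classes. It is nonconvex, so the value of the approach depends on which stationary points it has.

Faccio, Porcelli, Rinaldi and Stoll [11] use the quadratic potential $\varepsilon^{-1}\sum_i u_i^\top(\mathbf 1-u_i)$, with each membership vector $u_i$ in the unit simplex, and minimize by a Frank–Wolfe method. For small $\varepsilon$ they prove that local minimizers are binary and that their method stops after one step. In that one-step range, however, every binary labeling is a strict local minimizer, whether or not it reflects the graph. Their network experiments are more accurate with the much weaker penalty $\varepsilon=50$, and they leave the dependence of the penalty on the graph to future work. This raises the following question.

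> Can the penalty be chosen so that every local minimizer is informative, even on graphs whose classes are barely detectable?

The sparse stochastic block model makes this question precise. For two symmetric communities, recovery better than chance is possible exactly above the Kesten–Stigum (KS) threshold [18, 23, 24]. In general, this threshold is the conjectured limit of efficient algorithms [8]. It is attained by the non-backtracking matrix [6] and by Bethe Hessian eigenvectors [10]. Algorithms that also tolerate adversarial edges use semidefinite programming or iterative spectral trimming [9, 15, 22].

Existing landscape results for this model concern low-rank relaxations on spheres, with two communities. At bounded degree, Bandeira, Boumal and Voroninski [3] need a signal well above the threshold. Mei, Misiakiewicz, Montanari and Oliveira [21] approach the threshold by taking both the rank and the degree large. The sharp results in [19, 20] concern exact recovery, which requires logarithmic degree. To our knowledge, no segmentation energy was known to have only informative local minimizers down to the KS threshold at every fixed degree.

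### Contribution

We answer the question for assortative block models with fixed parameters and a common expected degree. The starting observation is that the penalty only shifts the diagonal of the Laplacian. A weight that is affine in the degree therefore turns the Hessian of the energy into a shifted Bethe Hessian, which has a bounded number of negative eigenvalues. We show that this inertia controls the constrained problem globally.

First, for any fixed number of classes, at most one stationary point fails to achieve weak recovery, and that point is not a local minimizer. All local minimizers remain informative under a small linear number of adversarial edge edits and labels, with no preprocessing (Theorem 4.1).

Second, we determine the whole unlabeled landscape for two classes. On any graph with nonsingular Hessian, there are exactly three stationary points if and only if the Hessian has one negative eigenvalue (Theorem 2.1). Our penalty achieves this above the KS threshold when the model's second eigenvalue is simple (Theorem 4.2). For two symmetric assortative communities, this covers the entire range in which recovery is possible.

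Third, on the unedited, unlabeled graph, Frank–Wolfe reaches informative points geometrically fast from any start with energy below that of the barycenter. In the two-class setting it then converges to the global minimum at the rate usual for convex problems (Theorem 5.1).

In exchange, we give up binary minimizers. The solutions are in general soft memberships, and they are rounded afterwards.

### Organization of the paper

Section 2 introduces the energy and gives the results that hold on every graph. Section 3 recalls the block model and the Bethe Hessian, and fixes the penalty. Section 4 describes the landscape above the threshold, and Section 5 treats the Frank–Wolfe method. Section 6 lists open questions. The proofs are collected in the Appendix.

## 2. Models for multiclass segmentation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the sum of absolute entries. The $k$th smallest eigenvalue of a symmetric matrix $M$ is $\lambda_k(M)$.

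Let $K\ge2$, and let $\Sigma$ be the set of $n\times K$ matrices $U$ whose rows $u_i$ lie in the unit simplex. Its *barycenter* is $\bar U=K^{-1}\mathbf 1\mathbf 1^\top$. Throughout, $V=U-\bar U$. Thus $V\mathbf 1=0$, and the rows $v_i$ of $V$ have norm at most one.

### 2.1. A penalty with one weight per node

We minimize over $\Sigma$ the energy
$$
E(U)=\frac12\langle U,LU\rangle+\frac12\sum_i\gamma_i\,u_i^\top(\mathbf 1-u_i)+\frac{\beta}{2n}\|U^\top\mathbf 1\|^2+\frac12\sum_{i\in\mathcal F}\omega_i\|u_i-\hat u_i\|^2. \tag{2.1}
$$
Here $\mathcal F$ is the possibly empty set of labeled nodes, $\hat u_i$ are their labels, and $\omega_i\ge0$. Let $D_\omega=\operatorname{diag}(\omega_i)$, with $\omega_i=0$ off $\mathcal F$.

The model in [11] has the normalized Laplacian, $\gamma_i=2/\varepsilon$ and $\beta=0$. The balance term, familiar from modularity [7], discourages putting all nodes in one class.

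Set
$$
H=L-\operatorname{diag}(\gamma_i)+\frac\beta n\mathbf 1\mathbf 1^\top .
$$
On $\Sigma$, the first three terms of (2.1) equal $\frac12\langle V,HV\rangle$ plus a constant. Hence $U$ is *stationary* when
$$
\langle HV+D_\omega(U-\hat U),\,U'-U\rangle\ge0\qquad\text{for all }U'\in\Sigma. \tag{2.2}
$$
Without labels, $\bar U$ is always stationary.

We call a stationary point *stable* if $\phi^\top(H+D_\omega)\phi\ge0$ for every $\phi\in\mathbb R^n$ supported on the rows of $U$ that have no zero entry. Local minimizers are stable, because both directions $\pm\phi(e_1-e_2)^\top$ are feasible.

### 2.2. Landscapes determined by inertia

For $K=2$ and no labels, put $w=U(e_1-e_2)\in[-1,1]^n$. Then
$$
E(U)=E(\bar U)+\tfrac14q(w),\qquad q(w)=w^\top Hw,
$$
and $w\mapsto-w$ exchanges the two classes.

**Theorem 2.1.** *Let $H$ be any nonsingular symmetric matrix, with $m$ negative eigenvalues. On $[-1,1]^n$, the function $q$ has:*

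1. *exactly one stationary point if $m=0$;*
2. *exactly three if $m=1$, namely $0$ and two global minimizers $\pm w^*$;*
3. *at least five if $m\ge2$.*

For example, take a connected graph, a constant weight $\gamma>0$ that is not an eigenvalue of $L$, and $\beta>\gamma$. There are three stationary points precisely when $\lambda_2(L)<\gamma<\lambda_3(L)$.

The eigenvalue comparison behind case 2 is the one used by Ambrosetti and Mancini [2] for semilinear elliptic equations. We combine it with the usual semidefinite dual certificate. Case 3 is a mountain pass argument.

For more classes, the certificate still works if each simplex is replaced by its inscribed ball. Define
$$
\Sigma^\circ=\{U\in\Sigma:\|v_i\|\le\rho\text{ for all }i\},\qquad \rho^2=\frac1{K(K-1)}.
$$
For $K=2$ this is $\Sigma$ itself.

**Proposition 2.2.** *Suppose there are no labels and $\lambda_K(H)>0$. Then every local minimizer of $E$ on $\Sigma^\circ$ is global.*

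The rank-deficient case of the proof is the standard one for low-rank factorizations [16].

## 3. Existing spectral approaches: the block model and the Bethe Hessian

Fix $r\ge2$, a positive probability vector $\pi\in\mathbb R^r$, and a symmetric $r\times r$ matrix $Q$ with positive entries. Assume that
$$
\sum_bQ_{ab}\pi_b=d>1\qquad\text{for all }a.
$$
Each node $i$ independently receives a community $\kappa_i\sim\pi$. Given the communities, each edge $ij$ is present independently with probability $Q_{\kappa_i\kappa_j}/n$.

Let $d=\mu_1>\mu_2\ge\dots\ge\mu_r$ be the eigenvalues of $Q\operatorname{diag}(\pi)$. Choose eigenvectors $f_1=\mathbf 1,f_2,\dots,f_r$ that are orthonormal in $\ell^2(\pi)$, and put $x_k=(f_k(\kappa_i))_{i\le n}$. We assume the assortative KS condition
$$
\mu_2>\sqrt d. \tag{3.1}
$$
The number $K$ of classes in the energy is fixed and need not equal $r$.

Let $m_{aj}$ be the mean of $U_{ij}$ over the nodes of community $a$. We measure accuracy by the *separation*
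$$
\operatorname{sep}(U)=\max_{a,b,j}|m_{aj}-m_{bj}|.
$$
Suppose $\operatorname{sep}(U)\ge c$ for a constant $c>0$. Assigning node $i$ to class $j$ with probability $U_{ij}$ then achieves *weak recovery* in the sense of Abbe and Sandon [1]. For two equally likely communities and $K=2$, it classifies a fraction at least $(1+c)/2-o(1)$ of the nodes correctly, up to exchanging the classes.

The Bethe Hessian of Saade, Krzakala and Zdeborová [25], in a convenient normalization, is
$$
M_z=(z-z^{-1})I+z^{-1}D-W.
$$
Fix $z\in(\sqrt d,\mu_2)$ different from every $\mu_k$. Let $s\ge2$ be the number of $\mu_k$ exceeding $z$. Put $\theta_k=(1-z^{-2})(\mu_k-z)$, and fix
$$
0<\sigma<\theta_s\,(1-d/z^2). \tag{3.2}
$$
From now on, the parameters in (2.1) are
$$
\gamma_i=(1-z^{-1})\,d_i-z+z^{-1}-\sigma,\qquad\beta=d, \tag{3.3}
$$
so that
$$
H=M_z+\sigma I+\frac dn\mathbf 1\mathbf 1^\top.
$$

The weight is negative at nodes of low degree, where it pulls memberships toward the barycenter. A constant positive weight would leave linearly many negative eigenvalues, supported on long pendant paths.

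Put $h_i=z+\sigma+d+2d_i$, so that $\sum_j|H_{ij}|\le h_i$. All constants depend only on $Q,\pi,K,z,\sigma$. "With high probability" means with probability tending to one as $n\to\infty$.

**Proposition 3.1.** *There are $c_1,C_1>0$ such that, for every fixed $\epsilon>0$, the following hold with high probability.*

*(a)* $\displaystyle H\succeq(\sigma-\epsilon)I-\frac{\theta_2}{n}\sum_{k=2}^sx_kx_k^\top$.

*(b) For every set $S$ of at most $c_1n$ nodes there is a matrix $Y_S\in\mathbb R^{n\times(s-1)}$, whose rows have norm at most one and vanish on $S$, with $Y_S^\top HY_S\preceq-c_1nI$.*

*(c)* $\sum_ih_i^2\le C_1n$.

This proposition is close to known spectral results. Negative eigenvalues of $M_z$ were counted in [22, 26], and local test vectors appear in [22]. Dong and McKenzie [10] proved that the corresponding eigenvectors are informative, and Hopkins et al. [15] obtained a similar result for two communities. We include a proof because we need these particular forms, especially the uniformity over $S$ in (b).

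By (a) and (b), $H$ has exactly $s-1$ negative eigenvalues, $\lambda_s(H)\ge\sigma/2$, and $H\succeq-CI$.

For $k\ge2$ we have $\sum_a\pi_af_k(a)=0$ and $\sum_a\pi_a|f_k(a)|\le1$. So each column $v$ of $V$ satisfies $|\langle x_k,v\rangle|\le(\operatorname{sep}(U)+o(1))n$. Part (a) then gives, uniformly over $U\in\Sigma$,
$$
\langle V,HV\rangle\ge\frac\sigma2\|V\|^2-C\big(\operatorname{sep}(U)^2+o(1)\big)n. \tag{3.4}
$$

## 4. The landscape above the Kesten–Stigum threshold

An *edit* adds or deletes one edge. On an edited graph, the energy is formed from (2.1) and (3.3) with the new degrees and the same $d,z,\sigma$. The edits and labels below may depend on the graph and on its communities.

**Theorem 4.1 (Any number of classes).** *Assume (3.1)–(3.3). There is $c>0$ such that, with high probability, the following hold simultaneously for all sets $\mathcal F$ with $|\mathcal F|\le cn$, all labels, and all weights $\omega_i\ge0$.*

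1. *On $G$, at most one stationary point of $E$ in $\Sigma$ has $\operatorname{sep}(U)<c$. Without labels, this point is $\bar U$.*
2. *On every graph obtained from $G$ by at most $cn$ edits, every stable point has $\operatorname{sep}(U)\ge c$. In particular, so does every local minimizer.*

Part 1 needs no second-order information, so it applies to the points that first-order convergence theory provides.

The simplex constraints are essential to both parts. The Rayleigh quotient of $H$ has a stationary point at every eigenvector. It is also fragile: one added clique of constant size can create an eigenvalue below the informative ones.

The correlation can be bounded explicitly. Without labels or edits, (2.2) with $U'=\bar U$ gives $\langle V,HV\rangle\le0$. By Proposition 3.1(a), every stationary point therefore satisfies
$$
\frac1n\sum_{k=2}^s\|V^\top x_k\|^2\ge\Big(\frac{\sigma}{\theta_2}-o(1)\Big)\|V\|^2 .
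$$
Thus the squared cosine between $V$ and the planted directions is at least $\sigma/\theta_2-o(1)$. Admissible choices of $z$ and $\sigma$ bring this arbitrarily close to $1-d/\mu_2^2$.

For two classes we can say more. Denote the Frank–Wolfe gap of the unlabeled, unedited energy by
$$
g(U)=\max_{U'\in\Sigma}\langle HV,U-U'\rangle .
$$
The condition $s=2$ below can be arranged by the choice of $z$ whenever $\mu_2$ is simple.

**Theorem 4.2 (Two classes).** *Assume (3.1)–(3.3) and $K=s=2$. There are $c,C>0$ such that the following hold with high probability.*

1. *Without labels, $E$ has exactly three stationary points: $w=0$ and two global minimizers $\pm w^*$. The minimizers have separation at least $c$.*
2. *For every $U\in\Sigma$,*
$$
\min\{\|w\|^2,\ \|w-w^*\|^2,\ \|w+w^*\|^2\}\le C\,g(U).
$$
3. *After any $N\le cn$ edits, and with any labels and weights on $|\mathcal F|\le cn$ nodes, every stable point satisfies*
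$$
\min_\pm\|w\mp w^*\|^2\le C\Big(N+\sqrt{n|\mathcal F|}\Big).
$$

Consider two equally likely communities with edge probabilities $a/n$ inside and $b/n$ across, where $a>b>0$. Then (3.1) reads $(a-b)^2>2(a+b)$. When this fails, no estimator achieves weak recovery [23]. For this model, the range of Theorem 4.2 is therefore optimal.

**Corollary 4.3.** *Assume (3.1)–(3.3), $K\ge s$, and no labels. There is $c>0$ such that, with high probability, every local minimizer of $E$ on $\Sigma^\circ$ is global and has separation at least $c$.*

## 5. Projection-free methods: the Frank–Wolfe algorithm

In this section there are no labels or edits. Let $\Gamma=\operatorname{diag}(h_i)$, and let $C$ be a sufficiently large constant.

**Algorithm 1.**

1. Draw a standard Gaussian vector $\zeta\in\mathbb R^n$ and set $v=\Gamma^{-1/2}\zeta$.
2. Repeat $v\leftarrow v-\Gamma^{-1}Hv$ for $\lceil C\log n\rceil$ steps.
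3. Set $U_0=\bar U+v(e_1-e_2)^\top/(2K\|v\|_\infty)$.
4. For $k=0,1,\dots$:
   - let row $i$ of $S_k$ be $e_j^\top$, where $j$ minimizes $(HV_k)_{ij}$;
   - set $U_{k+1}=U_k+\alpha_k(S_k-U_k)$, where $\alpha_k\in[0,1]$ minimizes the energy along this segment.

Steps 1–3 are a power iteration. Their only role is to find a point with lower energy than $\bar U$. Since $H$ is sparse plus rank one, each Frank–Wolfe step costs $O(nK)$ arithmetic operations.

The greedy oracle of [11] restricts the choice of $j$ to the support of the current row. We cover it as well.

**Theorem 5.1.** *Assume (3.1)–(3.3). There are $c,C>0$ such that the following hold with high probability. Run step 4 from any $U_0$ with $E(U_0)\le E(\bar U)-\delta$, where $\delta>0$, and put $k_0=\lceil C\log(2+n/\delta)\rceil$.*

1. *All iterates with $k\ge k_0$ have $\operatorname{sep}(U_k)\ge c$. If $U_0$ has positive entries, the same holds with the greedy oracle.*
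2. *If $K=s=2$, then with the standard oracle, for all $k>k_0$,*
$$
E(U_k)-\min_\Sigma E\le\frac{Cn}{k-k_0}.
$$

*Moreover, with high probability steps 1–3 produce a point with positive entries and $\delta\ge c$. Thus Algorithm 1 achieves weak recovery in $O(n\log n)$ operations.*

## 6. Conclusions and Future Work

With a degree-dependent weight and a balance term, the penalty model of [11] has no uninformative local minimizer in the assortative block models considered here, all the way down to the KS threshold. For two classes and a simple second eigenvalue, its unlabeled landscape consists of one saddle and two global minimizers.

Several questions remain open. For $K\ge3$, we prove global optimality of local minimizers on $\Sigma^\circ$ only, and not on the product of simplices. We do not claim Bayes-optimal accuracy, which [15] attains for two communities by using belief propagation. Our running-time bounds do not cover edited graphs, and we do not know whether Frank–Wolfe needs the initial power iteration. Finally, the choice (3.3) has yet to be tested numerically on real networks.

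## Appendix A. Proof of Theorem 2.1

If $m=0$, then $q$ is strictly convex, which gives case 1. If $m\ge1$, the minimum $q^*$ of $q$ on the cube is negative, so every global minimizer is nonzero.

**Case $m=1$.** Let $w\ne0$ be stationary, and set $\Lambda=\operatorname{diag}(|(Hw)_i|)$. The first-order conditions on the cube are
$$
(H+\Lambda)w=0,\qquad\Lambda_{ii}(1-w_i^2)=0\quad\text{for all }i.
$$
Since $\lambda_2(H+\Lambda)\ge\lambda_2(H)>0$, zero is the smallest eigenvalue of $H+\Lambda$, and it is simple. For every $v$ in the cube,
$$
q(v)-q(w)=v^\top(H+\Lambda)v+\sum_i\Lambda_{ii}(1-v_i^2)\ge0.
$$
Thus $w$ is a global minimizer.

Equality forces $v=aw$ for some scalar $a$. Because $H$ is nonsingular, some $\Lambda_{ii}$ is positive. At that index $v_i^2=w_i^2=1$, so $a=\pm1$. This proves case 2.

**Case $m\ge2$.** The stationary set contains $0$ and is symmetric. If it has fewer than five points, it equals $\{0,\pm w^*\}$, with $\pm w^*$ the only global minimizers.

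The cone $\{q<0\}$ is path connected. Indeed, each of its points can be joined within the cone to its projection on the negative eigenspace, and that space has dimension at least two. Applying $v\mapsto v/\max(1,\|v\|_\infty)$, we get a path $P$ in the cube from $w^*$ to $-w^*$ on which $q<0$.

Let $T(v)$ be the projection of $v-Hv/\|H\|_{\rm op}$ onto the cube. The map $T$ is continuous, fixes stationary points, and strictly decreases $q$ elsewhere. Hence all limit points of its orbits are stationary. For $v\in P$, it follows that $q(T^kv)\downarrow q^*$. By Dini's theorem, this convergence is uniform on $P$.

Each path $T^kP$ joins $w^*$ to $-w^*$, so it meets the hyperplane orthogonal to $w^*$. The minimum of $q$ on that section of the cube is strictly greater than $q^*$. This is a contradiction. ∎

## Appendix B. Proof of Proposition 2.2

At a local minimizer on $\Sigma^\circ$, there is $\Lambda=\operatorname{diag}(\nu_i)\succeq0$ with
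$$
(H+\Lambda)V=0,\qquad\nu_i(\rho^2-\|v_i\|^2)=0.
$$
We show that $H+\Lambda\succeq0$.

Suppose first that $V$ has rank $K-1$. Then $H+\Lambda$ has at least $K-1$ zero eigenvalues. Since $\lambda_K(H+\Lambda)>0$, it has no negative one.

Otherwise, choose a unit vector $\xi\perp\mathbf 1$ with $V\xi=0$. For any $\phi\in\mathbb R^n$ and small $t$, the rows
$$
v_i(t)=\sqrt{1-t^2\phi_i^2/\rho^2}\;v_i+t\phi_i\xi
$$
are feasible, and
$$
\langle V(t),HV(t)\rangle=\langle V,HV\rangle+t^2\phi^\top(H+\Lambda)\phi+O(t^4).
$$
Local minimality again gives $H+\Lambda\succeq0$.

For any feasible $V'$ we now have
$$
\langle V',HV'\rangle\ge-\sum_i\nu_i\|v_i'\|^2\ge-\rho^2\sum_i\nu_i=\langle V,HV\rangle.\qquad∎
$$

## Appendix C. Proof of Proposition 3.1

We use three known facts.

**Fact 1** ([6, Theorem 4]). In the model of Section 3, with high probability, the non-backtracking matrix $B$ of $G$ has one eigenvalue $\mu_k+o(1)$ for each $k$ with $\mu_k^2>d$. All its other eigenvalues have modulus at most $\sqrt d+o(1)$.

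**Fact 2** (Ihara–Bass formula [4]). If $G$ has $n_E$ edges, then for $\zeta>1$,
$$
\det(\zeta I-B)=(\zeta^2-1)^{n_E-n}\det(\zeta M_\zeta).
$$

**Fact 3** (local convergence; see [6, Section 9] and [14, Chapter 3]). Let $(\mathcal T,o)$ be the random tree whose root has type distributed as $\pi$, and in which a node of type $a$ has independent Poisson$(Q_{ab}\pi_b)$ numbers of children of each type $b$. Let $F$ be a bounded function of the typed ball of a fixed radius around a node. Then $n^{-1}\sum_iF(G,i)\to\mathbb EF(\mathcal T,o)$ in probability.

Ball sizes have all moments bounded uniformly in $n$. By truncation, Fact 3 therefore extends to functions bounded by a polynomial in the size of the ball. Part (c) follows at once.

We also need an elementary lemma.

**Lemma C.1.** *Let $M$ be symmetric, and let $Y\in\mathbb R^{n\times m}$ satisfy $Y^\top MY\prec0$.*

1. *If $M$ has at most $m$ negative eigenvalues, then for every $v$,*
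$$
v^\top Mv\ge b^\top(Y^\top MY)^{-1}b,\qquad b=Y^\top Mv.
$$
2. *If $M$ has at most $m$ nonpositive eigenvalues, then $v\ne0$ and $Y^\top Mv=0$ imply $v^\top Mv>0$.*

*Proof.* A nonzero $v$ with $Y^\top Mv=0$ lies outside the range of $Y$. The form of $M$ is block diagonal on the $(m+1)$-dimensional span of $Y$ and $v$. So $v^\top Mv<0$ would give $m+1$ negative eigenvalues, and $v^\top Mv\le0$ would give $m+1$ nonpositive ones. This proves part 2. For part 1, apply the same observation to $v-Y(Y^\top MY)^{-1}b$. ∎

**Step 1: $M_z$ has at most $s$ negative eigenvalues.** This is the continuity argument of [12, 22]. By Rellich's theorem, the eigenvalues of $M_\zeta$ can be listed as analytic functions of $\zeta>1$. They are all positive for large $\zeta$. Each one that is negative at $z$ must therefore vanish somewhere in $(z,\infty)$.

By Facts 1 and 2, with high probability $\det M_\zeta$ has at most $s$ zeros in that interval, counted with multiplicity. The claim follows.

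**Step 2: local test vectors.** Let $(A_mx)_i$ be the sum of $x_j$ over the nodes $j$ at distance exactly $m$ from $i$. Put $t=1/z$ and fix $\ell\ge2$. For $k\le s$, define
$$
\xi_{k,m}=(A_m-\mu_kA_{m-1})x_k,\qquad y_k=x_k+\sum_{m=1}^\ell t^m\xi_{k,m}.
$$
Equivalently,
$$
y_k=(1-t\mu_k)\sum_{m<\ell}t^mA_mx_k+t^\ell A_\ell x_k.
$$

On a tree we have $WA_0=A_1$ and $WA_1=A_2+D$, and $WA_m=A_{m+1}+(D-I)A_{m-1}$ for $m\ge2$. Since $tM_z=I-tW+t^2(D-I)$, these identities give
$$
tM_z\sum_{m<\ell}t^mA_m=(1-t^2)I-t^\ell A_\ell+t^{\ell+1}(D-I)A_{\ell-1}
$$
and
$$
tM_zA_\ell=A_\ell-tA_{\ell+1}-t(D-I)A_{\ell-1}+t^2(D-I)A_\ell.
$$
Consequently, on a tree the residual $R_k:=M_zy_k+\theta_kx_k$ equals
$$
R_k=-t^\ell\xi_{k,\ell+1}+t^{\ell+1}(D-I)\xi_{k,\ell}. \tag{C.1}
$$

On $\mathcal T$, the variables $\xi_{k,m}(o)$ are martingale differences with respect to the generations, as in [17]. Generation $m$ contains on average $d^m\pi_b$ nodes of type $b$. The covariance formula for Poisson sums therefore gives
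$$
\mathbb E\,\xi_{k,m}(o)\,\xi_{l,m}(o)=d^m\delta_{kl}.
$$
Given the earlier generations, the variance of $\xi_{k,\ell}(o)$ is at most $d\|f_k\|_\infty^2$ times the size of generation $\ell-1$. Hence
$$
\mathbb E\big[(d_o-1)^2\xi_{k,\ell}(o)^2\big]\le Cd^{\ell-1}\,\mathbb E\big[(d_o-1)^2d_o\big]\le C'd^\ell.
$$

Put $\epsilon_\ell=(\sqrt d/z)^\ell$, which tends to zero as $\ell\to\infty$. By (C.1) and Fact 3, with high probability
$$
\|R_k\|\le C\epsilon_\ell\sqrt n,\qquad
\frac{\langle y_k,x_l\rangle}n=\delta_{kl}+o(1),\qquad
\frac{\langle y_k,y_l\rangle}n=\delta_{kl}\sum_{m=0}^\ell\frac{d^m}{z^{2m}}+o(1). \tag{C.2}
$$
Here $C$ does not depend on $\ell$, and the last sum is less than $(1-d/z^2)^{-1}$.

**Step 3: part (a).** Let $Y=(y_1,\dots,y_s)$, $X=(x_1,\dots,x_s)$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_s)\succ0$. By (C.2), uniformly in $v$,
$$
n^{-1}Y^\top M_zY=-\Theta+O(\epsilon_\ell),\qquad
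Y^\top M_zv=-\Theta X^\top v+O(\epsilon_\ell\sqrt n\,\|v\|).
$$
For large $\ell$, Step 1 and Lemma C.1(1) yield
$$
v^\top M_zv\ge-\frac1n\sum_{k=1}^s\theta_k\langle x_k,v\rangle^2-C\epsilon_\ell\|v\|^2.
$$
Since $x_1=\mathbf 1$ and $\theta_1<d$, the balance term absorbs the term $k=1$. Choosing $\ell$ with $C\epsilon_\ell\le\epsilon$ proves (a).

**Step 4: part (b).** Let $Y'=(y_2,\dots,y_s)$. By (C.2), we have $\|\mathbf 1^\top Y'\|=o(n)$ and
$$
n^{-1}Y'^\top HY'\preceq\Big(-\theta_s+\frac{\sigma}{1-d/z^2}+C\epsilon_\ell+o(1)\Big)I.
$$
By (3.2), we can fix $\ell$ and $a>0$ so that the right side is at most $-2aI$.

Let $b_i$ be the norm of row $i$ of $Y'$, and put $p_i=b_i\sum_j|H_{ij}|b_j$. The rank-one part of $H$ contributes at most $db_i\,n^{-1}\sum_jb_j$ to $p_i$. The rest is bounded by a local function of polynomial growth. Fact 3 thus gives $\sum_ib_i^2\le Cn$ and $\sum_ip_i^2\le Cn$ with high probability.

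Given $S$, set to zero the rows of $Y'$ in $S'=S\cup\{i:b_i>\tau\}$. We have $|S'|\le(c_1+C/\tau^2)n$. The operator norm of the resulting change in $Y'^\top HY'$ is at most
$$
2\sum_{i\in S'}p_i\le2\sqrt{C|S'|n}.
$$
This is at most $an$ when $\tau$ is large and $c_1$ is small. Divide the new matrix by $\tau$, and require also $c_1\le a/\tau^2$. This gives $Y_S$. ∎

## Appendix D. Proof of Theorem 4.1

We work on the event of Proposition 3.1 and choose $c>0$ small. The constants $C$ in this proof do not depend on $c$.

Let $H'$ be the Hessian for a graph obtained by at most $cn$ edits. One edit changes two off-diagonal entries by $1$ and two diagonal entries by $1/z$. Hence
$$
\|H'-H\|_1\le4cn. \tag{D.1}
$$

**Uninformative stationary points have few active constraints.** Let $U$ be stationary on the edited graph, with $\operatorname{sep}(U)<c$. In (2.2), take $U'$ equal to $U$ on $\mathcal F$ and to $\bar U$ elsewhere. This gives
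$$
\sum_{i\notin\mathcal F}\langle(H'V)_i,v_i\rangle\le0.
$$
Since $\|v_i\|\le1$, (D.1) and Proposition 3.1(c) imply
$$
\langle V,HV\rangle\le4cn+\sum_{i\in\mathcal F}h_i\le C\sqrt c\,n.
$$
By (3.4), it follows that $\|V\|^2\le C\sqrt c\,n$.

Let $S(U)$ be the set of rows of $U$ that have a zero entry. Each such row has $\|v_i\|\ge1/K$. For $c$ small enough, we therefore have
$$
|S(U)|\le c_1n/3,\qquad c\le c_1/5. \tag{D.2}
$$

**Part 2.** Let $\phi$ be a column of $Y_{S(U)\cup\mathcal F}$. It is supported on unlabeled rows with no zero entry, and $\|\phi\|_\infty\le1$. Thus
$$
\phi^\top(H'+D_\omega)\phi\le-c_1n+4cn<0,
$$
so $U$ is not stable.

**Part 1.** Let $U$ and $U'$ be stationary on $G$, both with separation below $c$. Put $\Delta=U-U'$ and $S=S(U)\cup S(U')\cup\mathcal F$. By (D.2), $|S|\le c_1n$.

For $i\notin S$, stationarity makes row $i$ of $HV$ constant. That row sums to zero, so it vanishes. The same holds for $HV'$. Thus $H\Delta$ is supported on the rows in $S$, and
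$$
Y_S^\top H\Delta=0.
$$
The matrix $H$ has only $s-1$ nonpositive eigenvalues. By Lemma C.1(2), $\langle\Delta,H\Delta\rangle>0$ unless $\Delta=0$.

On the other hand, test (2.2) at $U$ with $U'$ and at $U'$ with $U$. Adding the two inequalities gives
$$
\langle\Delta,(H+D_\omega)\Delta\rangle\le0.
$$
Hence $U=U'$. Without labels, $\bar U$ is stationary and has separation zero, so it is the exceptional point. ∎

## Appendix E. Proof of Theorem 4.2 and Corollary 4.3

**Part 1.** The matrix $H$ has one negative eigenvalue, and $\lambda_2(H)\ge\sigma/2$. Apply Theorems 2.1 and 4.1.

**Part 2.** Let $q^*=q(w^*)$. Proposition 3.1 and $H\succeq-CI$ give
$$
q^*\le-c_1n,\qquad\|w^*\|^2\ge c'n,\qquad\|Hw^*\|^2\le C_1n
$$
for a constant $c'>0$. Write
$$
\bar g=2g(U)=\max_{v\in[-1,1]^n}\langle Hw,w-v\rangle=\|Hw\|_1+q(w).
$$
We may assume that $\bar g/n$ is below a small constant, since otherwise the claim is trivial.

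Let $M=H+\operatorname{diag}(|(Hw)_i|)$. Then $|(Mw)_i|=|(Hw)_i|+w_i(Hw)_i$, so $\|Mw\|_1=\bar g$. Consequently,
$$
w^\top Mw\le\bar g,\qquad|w^{*\top}Mw|\le\bar g,\qquad w^{*\top}Mw^*\le q^*+\|Hw\|_1\le\bar g.
$$

Choose $a,b$ with $\max(|a|,|b|)=1$ so that $aw+bw^*$ is orthogonal to a lowest eigenvector of $M$. Since $\lambda_2(M)\ge\sigma/2$,
$$
\frac\sigma2\|aw+bw^*\|^2\le4\bar g.
$$
If $|a|<1$, then $|b|=1$ and $|a|\sqrt n\ge\|w^*\|-\sqrt{8\bar g/\sigma}$. So in all cases $|a|$ is bounded below by a positive constant. We obtain
$$
w=\tau w^*+p,\qquad|\tau|\le C,\qquad\|p\|^2\le C\bar g.
$$
Replacing $w^*$ by $-w^*$ if necessary, we assume $\tau\ge0$.

Stationarity of $w^*$ gives
$$
0\le\langle Hw^*,w-w^*\rangle=(1-\tau)|q^*|+\langle Hw^*,p\rangle,
$$
so $\tau\le1+C\sqrt{\bar g/n}$. The definition of $\bar g$ gives
$$
\bar g\ge\langle Hw,w-w^*\rangle=\tau(1-\tau)|q^*|+(2\tau-1)\langle Hw^*,p\rangle+q(p).
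$$
Since $q(p)\ge-C\|p\|^2$, this yields $\tau(1-\tau)\le C\sqrt{\bar g/n}$.

Together, the two bounds imply $\min(\tau,|1-\tau|)\le C\sqrt{\bar g/n}$. This proves part 2.

We record a consequence. If $\|w\|^2$ is at least a fixed positive multiple of $n$, then $\|w\mp w^*\|^2\le4n\le C\|w\|^2$. In that case part 2 becomes
$$
\min_\pm\|w\mp w^*\|^2\le C\bar g. \tag{E.1}
$$

**Part 3.** Let $w$ be stable for the edited, labeled energy. For every $v$ in the cube, stationarity on the unlabeled rows gives
$$
\sum_{i\notin\mathcal F}(H'w)_i(w_i-v_i)\le0.
$$
Since $\|H'-H\|_1\le4N$, we get
$$
\bar g\le8N+2\sum_{i\in\mathcal F}h_i\le C\Big(N+\sqrt{n|\mathcal F|}\Big).
$$
By Theorem 4.1, the separation of $w$ is bounded below. So the mean of $w$ on some community is bounded away from zero, and $\|w\|^2$ is at least a constant multiple of $n$. Now apply (E.1). ∎

**Proof of Corollary 4.3.** We have $\lambda_K(H)\ge\lambda_s(H)>0$, so Proposition 2.2 applies. Let $y$ be a column of $Y_\emptyset$, and let $\xi\perp\mathbf 1$ be a unit vector. Then $V=\rho\,y\xi^\top$ is feasible, and $\langle V,HV\rangle\le-\rho^2c_1n$. Every global minimizer satisfies the same bound. Inequality (3.4) then bounds its separation from below. ∎

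## Appendix F. Proof of Theorem 5.1

Write $\mathcal E(U)=E(U)-E(\bar U)=\frac12\langle V,HV\rangle$, and choose $C_0$ with $2\sum_ih_i\le C_0n$.

The rows of $S_k-U_k$ have norm at most $\sqrt2$. Hence $g(U_k)\le C_0n$, and the second derivative of $E$ along this direction is at most $C_0n$. Comparing with the step $\alpha=g(U_k)/(C_0n)$, we obtain
$$
\mathcal E(U_{k+1})\le\mathcal E(U_k)-\frac{g(U_k)^2}{2C_0n}. \tag{F.1}
$$

**Part 1.** The rows of $HV$ sum to zero. Therefore
$$
g(U)=2\mathcal E(U)+\sum_i\max_j\big(-(HV)_{ij}\big)\ge2\mathcal E(U)+\frac{\|HV\|_1}{2K}.
$$
Apply Lemma C.1(1), with the matrices $H$ and $Y_\emptyset$, to each column $v$ of $V$. Since $\|Y_\emptyset^\top Hv\|\le\|Hv\|_1$, summing over the columns gives
$$
2\mathcal E(U)\ge-\frac{\|HV\|_1^2}{c_1n}.
$$

Put $c_2=c_1/(32K^2)$. When $-c_2n\le\mathcal E(U)<0$, the last two displays imply
$$
g(U)\ge\frac{\sqrt{2c_1n|\mathcal E(U)|}}{2K}-2|\mathcal E(U)|\ge\frac{\sqrt{2c_1n|\mathcal E(U)|}}{4K}.
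$$
By (F.1), each step in this range multiplies $|\mathcal E|$ by at least $1+c_1/(16K^2C_0)$. The energy never increases, so $\mathcal E(U_k)\le-c_2n$ for all $k\ge k_0$. Inequality (3.4) now gives $\operatorname{sep}(U_k)\ge c$.

Now consider the greedy oracle, started from positive entries. All entries remain positive until the first step with $\alpha_k=1$, and until then the two oracles agree. After such a step, the iterate is binary and the greedy method no longer changes it. It has $\mathcal E<0$ and $\|V\|^2=(1-1/K)n$, so (3.4) again gives separation at least $c$.

**Part 2.** For $k\ge k_0$ we have $q(w_k)\le-4c_2n$. Since $H\succeq-CI$, (E.1) applies. Let $w^*$ be the nearer minimizer, and write $\bar g_k=2g(U_k)$. Then
$$
q^*-q(w_k)=2\langle Hw_k,w^*-w_k\rangle+q(w^*-w_k)\ge-2\bar g_k-C\|w_k-w^*\|^2\ge-C'\bar g_k.
$$
Thus $\delta_k=E(U_k)-\min_\Sigma E$ is at most a constant times $g(U_k)$. By (F.1),
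$$
\delta_{k+1}\le\delta_k-\frac{\delta_k^2}{Cn}.
$$
As long as these quantities are positive, $\delta_{k+1}^{-1}\ge\delta_k^{-1}+(Cn)^{-1}$. This gives the stated rate.

**Initialization.** Diagonal dominance gives $-\Gamma\preceq H\preceq\Gamma$. So $A=\Gamma^{-1/2}H\Gamma^{-1/2}$ has spectrum in $[-1,1]$.

A column $y$ of $Y_\emptyset$ satisfies $y^\top Hy\le-c_1n$ and $y^\top\Gamma y\le C_0n$. Hence $\lambda_1(A)\le-a$, where $a=c_1/C_0$.

After $m$ steps, $\Gamma^{1/2}v=(I-A)^m\zeta$. With high probability, $\|\zeta\|\le n$ and the component of $\zeta$ along a lowest eigenvector of $A$ has magnitude at least $1/n$. Relative to that component, the part of $(I-A)^m\zeta$ belonging to eigenvalues above $-a/2$ has norm at most
$$
n^2\Big(\frac{1+a/2}{1+a}\Big)^m.
$$
This is $o(1)$ for $m=\lceil C\log n\rceil$ with $C$ large. Since $h_i\ge1$, we conclude that
$$
v^\top Hv\le-\frac a4\,v^\top\Gamma v\le-\frac a4\|v\|_\infty^2.
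$$
Therefore $\mathcal E(U_0)\le-a/(16K^2)$. All entries of $U_0$ are at least $1/(2K)$. ∎
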